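# A Sharp Threshold for General Existence Theorems of Zero Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\phi$ be an upper semi-continuous mapping with non-empty, compact, convex values in $\mathbb R^n$, $n\ge2$, defined on a non-empty, compact, convex set $X\subset\mathbb R^n$. We study boundary conditions that require $\phi(x)$ to meet finitely many sets $\pi_1(v),\dots,\pi_k(v)$, lower semi-continuous in $v$, whenever $v$ is a unit normal of $X$ at $x$. Such a condition is valid if it always forces a zero point. Its rank is the largest dimension of the polar cones of these sets; Ky Fan's condition has rank one. We prove that for $n\ge2q+2$ a condition of rank at most $q$ is valid if and only if one explicit map into the sphere is not homotopic to a constant. For semialgebraic data an algorithm decides this. The bound is sharp: for $2\le n\le2q+1$ the criterion is no longer necessary, and for $3\le n\le2q+1$ validity is undecidable. Thus, for semialgebraic conditions made of half-spaces, three is the only dimension in which validity cannot be decided. The same results hold for the dual conditions, of stationary point type. For every $n\ge3$ it is also undecidable which covering rules on the facets of an $n$-dimensional polytope force a balanced intersection.

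**Keywords:** zero point, normal cone, boundary condition, essential map, undecidability, intersection point.

## 1 Introduction

Existence proofs for equilibria often follow one pattern. The equilibria are written as the zero points of a correspondence $\phi$ on a compact, convex set $X$, and the behaviour of $\phi$ on the boundary is shown to force a zero point. Two boundary conditions are classical. By Eaves (1971), it is enough that $\phi(x)$ never contains a non-zero normal vector of $X$ at $x$. By Fan (1972), it is enough that $\phi(x)$ meets the half-space $\{y\mid v^\top y\le0\}$ for each normal vector $v$ at $x$.

Herings, Koshevoy, Talman and Yang (2002) looked for a general theorem behind these two. They replaced the half-space by a set $\pi(v)$ depending on the normal vector, and found a sufficient condition that covers both results and yields many intersection theorems. Their work raises the question of how far such a unification can go. Is there an existence theorem that accounts for *all* boundary conditions of this kind that force a zero point?

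This paper answers the question for conditions consisting of finitely many requirements $\phi(x)\cap\pi_j(v)\ne\emptyset$ with lower semi-continuous $\pi_j$. It also answers it for their duals, which keep $\phi(x)$ away from the polar cones of the sets $\pi_j(v)$. The answer depends on the dimension $n$ and on a bound $q$ for the dimension of these polar cones. A cone described by $q$ linear inequalities meets this bound. The number of requirements is not restricted.

Let $Z$ be the set of pairs $(v,w)$ of unit vectors with $w$ in the polar cone of some $\pi_j(v)$. A short homotopy argument shows that a zero point is guaranteed if the map $(v,w)\mapsto w$ from $Z$ to the sphere is not homotopic to a constant. Our first main result, Theorem 3.2, is the converse for $n\ge2q+2$. In that range the criterion cannot be improved, and for semialgebraic data it can be checked by an algorithm.

Our second main result, Theorem 4.1, is that for $3\le n\le2q+1$ no algorithm decides whether a semialgebraic condition guarantees a zero point. In that range every sufficient criterion that an algorithm can certify misses some true existence theorem. This happens already for seven half-spaces in $\mathbb R^3$, although any number of half-spaces can be handled in the plane and in every dimension from four on.

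Several lines of earlier work are close to ours. Fonda and Gidoni (2016) give further sufficient conditions in terms of avoided cones. Musin (2017) and Bludov (2025) derive intersection theorems from the homotopy class of a given boundary covering. Franek and Krčál (2015) characterize when all perturbations of prescribed size of a given piecewise linear function have a zero. They prove undecidability for certain underdetermined systems, but their problem is decidable for $n$ equations in $n$ unknowns. Here the system is square and the domain is convex. The difficulty is that a boundary condition leaves the boundary values, and even their degree, undetermined.

The inequality $n\ge2q+2$ corresponds to the metastable range of Hatcher and Quinn (1974) and Klein and Williams (2007), who determine when a map can be deformed off a submanifold. We follow the latter in describing a complement by duality. In our problem, however, $Z$ need not be a manifold or even a polyhedron, its complement is not fibred over the sphere, and the map has to remain a graph.

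For $n\ge5$ the undecidability proof takes from Čadek, Krčál, Matoušek, Vokřínek and Wagner (2014) the idea of encoding Diophantine equations by Whitehead products. They use specially built complexes, whereas our encoding has to fit into a Euclidean cube of the critical dimension. For $n=3,4$ we translate the problem into an equation between braids, as Jiang (1984) did for fixed points on surfaces. We then use the theorem of Mihailova (1958) and a counting function in the style of Brooks (1981). Mihailova's theorem was applied to braids by Makanina (1981) and to orbit problems by Bogopolski, Martino and Ventura (2010).

Section 2 states the problem. Section 3 proves the existence theorem and its converse, and Section 4 proves undecidability. Section 5 turns to polytopes and intersection theorems.

## 2 The Validity Problem

Throughout, $n\ge2$, $q\ge1$ and $m=n-1$. The unit ball of $\mathbb R^n$ is $B^n$, its boundary is $S$, and $\hat y=y/\|y\|$. The normal cone of $X$ at $x$ is
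$$N(X,x)=\{v\mid v^\top(x'-x)\le0\text{ for all }x'\in X\},$$
and the polar cone of a set $Y$ is $Y^*=\{w\mid w^\top y\le0\text{ for all }y\in Y\}$.

A pair $(X,\phi)$ is *admissible* if $X\subset\mathbb R^n$ is non-empty, compact and convex, and $\phi$ is an upper semi-continuous correspondence on $X$ with non-empty, compact, convex values in $\mathbb R^n$. A *zero point* is a point $x$ with $0\in\phi(x)$. A *map* is a continuous single-valued function. It is *essential* if it is not homotopic to a constant. A map with empty domain is not essential.

**Definition 2.1** A *boundary condition* is a finite family $\Pi=(\pi_1,\dots,\pi_k)$ of lower semi-continuous correspondences from $S$ to $\mathbb R^n$ with non-empty values. Its *rank* is the largest dimension of the cones $\pi_j(v)^*$. An admissible pair *satisfies* $\Pi$ if
$$\phi(x)\cap\pi_j(v)\ne\emptyset\qquad\text{for all }j,\ x\in X,\ v\in N(X,x)\cap S.$$
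It satisfies the *dual* of $\Pi$ if, for all such $j,x,v$, the set $\phi(x)\cap\pi_j(v)^*$ is empty or contains $0$. Either condition is *valid* if every admissible pair satisfying it has a zero point.

For the single half-space $\pi_1(v)=\{y\mid v^\top y\le0\}$, the validity of $\Pi$ is Fan's theorem and the validity of its dual is Eaves' theorem. A requirement can be confined to a closed set of normal vectors by putting $\pi_j(v)=\mathbb R^n$ elsewhere.

**Definition 2.2** The *polar set* of $\Pi$ is
$$Z=\{(v,w)\in S\times S\mid w\in\pi_j(v)^*\text{ for some }j\},$$
and its *polar map* is $\rho:Z\to S$, $\rho(v,w)=w$. An *escape* is a map $p:S\to S$ that is homotopic to a constant and whose graph misses $Z$.

Lower semi-continuity makes $Z$ compact. We write $Z_v=\{w\mid(v,w)\in Z\}$. Two standard facts will be used repeatedly.

**Lemma 2.3** *(i) Let $\psi$ be a correspondence from a compact metric space $K$ to $\mathbb R^n$, with compact graph and with non-empty convex values not containing $0$. Then there is a map $p:K\to S$ with $p(z)^\top y>0$ whenever $y\in\psi(z)$.*

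*(ii) For $v\in S$ and $\lambda>0$, let $x_\lambda(v)$ be the point of $X$ nearest to $\lambda v$. If $\lambda_i\to\infty$, $v_i\to v$ and $x_{\lambda_i}(v_i)\to x$, then $v\in N(X,x)$.*

**Proof:** A vector that strictly separates $\psi(z)$ from $0$ does so near $z$ as well. Combine such vectors by a partition of unity and normalize. For (ii), pass to the limit in $(v-x_\lambda(v)/\lambda)^\top(x'-x_\lambda(v))\le0$, $x'\in X$. □

**Theorem 2.4** *The following are equivalent: $\Pi$ is valid; the dual of $\Pi$ is valid; there is no escape.*

**Proof:** Let $(X,\phi)$ be admissible and have no zero point. Suppose it satisfies $\Pi$, and apply Lemma 2.3(i) to $\phi$. The resulting map $p$ has $(v,p(x))\notin Z$ for $v\in N(X,x)\cap S$. By compactness and Lemma 2.3(ii), the graph of $p\circ x_\lambda$ misses $Z$ for large $\lambda$. This map factors through the convex set $X$, so it is an escape.

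Suppose instead that the pair satisfies the dual. Then $(v,\hat y)\notin Z$ for $v\in N(X,x)\cap S$ and $y\in\phi(x)$. By Cellina (1969) there are maps $f_\lambda:X\to\mathbb R^n$ whose graphs lie within $1/\lambda$ of the graph of $\phi$. For large $\lambda$ they do not vanish, and the same limit argument shows that $\hat f_\lambda\circ x_\lambda$ is an escape.

Conversely, let $p$ be an escape and extend it to a map $B^n\to S$. On $X=B^n$ the correspondence $\{p(x)\}$ satisfies the dual and has no zero point. Moreover, each $\pi_j(v)$ contains a vector $y$ with $p(v)^\top y>0$. By lower semi-continuity and compactness there is $\varepsilon\in(0,1)$ such that
$$\phi(x)=\{y\mid\|y\|\le1/\varepsilon,\ p(x)^\top y\ge\varepsilon\}\tag{1}$$
meets every $\pi_j(x)$ for $x\in S$. This admissible pair satisfies $\Pi$ and has no zero point. □

All results on validity below therefore hold for the dual conditions too.

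## 3 The Existence Theorem and Its Converse

We state the sufficient condition in a form that also allows the mixed hypotheses of Herings et al. (2002).

**Theorem 3.1** *Let $Z\subset S\times S$ be any compact set on which $\rho(v,w)=w$ is essential. Let $\pi$ be a correspondence from $Z$ to $\mathbb R^n$ with closed graph and convex values. Let $(X,\phi)$ be admissible, and assume for all $x\in X$ and $(v,w)\in Z$ with $v\in N(X,x)$ that*

1. *$\phi(x)\cap\pi(v,w)\cap\{\mu w\mid\mu\ge0\}$ is empty or contains $0$;*
2. *$\phi(x)\cap\pi(v,w)\ne\emptyset$.*

*Then $\phi$ has a zero point.*

**Proof:** Suppose not, and let $p:X\to S$ be given by Lemma 2.3(i) for $\phi$. On the compact set $K=\{(x,v,w)\in X\times Z\mid v\in N(X,x)\}$, let $\psi(x,v,w)$ be the convex hull of $-w$ and $\phi(x)\cap\pi(v,w)$. By property 1 it does not contain $0$. Let $p':K\to S$ be given by Lemma 2.3(i) for $\psi$. Then $p'(x,v,w)\ne w$, and by property 2 also $p'(x,v,w)\ne-p(x)$.

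Extend $p'$ to a neighbourhood of $K$ in $X\times Z$ on which both inequalities persist. For large $\lambda$ this neighbourhood contains $(x_\lambda(v),v,w)$ for every $(v,w)\in Z$. Two maps into $S$ that are nowhere antipodal are homotopic. Hence the maps $-w$, $p'(x_\lambda(v),v,w)$ and $p(x_\lambda(v))$ on $Z$ are homotopic. The last one factors through $X$, so $\rho$ is not essential, a contradiction. □

The main theorem of Herings et al., with its non-singular matrix $A$ and correspondence $\pi$, is the case where $Z$ is the graph of $v\mapsto A^{-1}v/\|A^{-1}v\|$ and $\pi(v,w)=A^{-1}\pi(v)$. We now return to the conditions of Definition 2.1.

**Theorem 3.2** *A boundary condition whose polar map is essential is valid. If its rank is at most $q$ and $n\ge2q+2$, then it is valid only if its polar map is essential.*

To prove the second statement we must turn a contraction of $\rho$ into an escape. We first compare the two notions over a single normal vector.

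For compact $L\subset S$, let $CL=\{tz\mid z\in L,\ 0\le t\le1\}\cup\{0\}$. Let $E(L)$ be the space of maps $CL\to S$ that are the identity on $L$, with the uniform topology. A point $w$ outside $L$ determines a contraction of $L$ to $-w$. This gives a map
$$e_L:S\setminus L\to E(L),\qquad e_L(w)(tz)=\frac{tz-(1-t)w}{\|tz-(1-t)w\|}.$$
These maps are compatible with restriction to smaller sets $L$.

Give $S$ the piecewise linear structure obtained by radial projection from the boundary of a cube. Call $L$ *thin* if it is empty or a regular neighbourhood of a compact polyhedron of dimension at most $q-1$. For regular neighbourhoods and general position we refer to Rourke and Sanderson (1972).

**Lemma 3.3** *If $m\ge2q+1$ and $L$ is thin, then $e_L$ is an $m$-equivalence. That is, it is bijective on homotopy groups in degrees below $m$ and surjective in degree $m$.*

**Proof:** If $L$ is empty, $e_L$ is the antipodal map of $S$. Otherwise put $U=S\setminus L$ and choose $w_0\in U$. Write $[\cdot,\cdot]$ for based homotopy classes and $\{\cdot,\cdot\}$ for stable classes.

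By general position $U$ is $(m-q-1)$-connected. Since $2(m-q-1)+1\ge m$, Freudenthal's suspension theorem shows that
$$[S^i,U]\to\{S^i,U\}\tag{2}$$
is bijective for $i<m$ and surjective for $i=m$.

Let $Y$ consist of two copies of $CL$ glued along $L$, based at the apex of the second copy. It has the homotopy type of a complex of dimension at most $q$. Let $M$ be the space of maps $Y\to S$ that send the base point to $-w_0$. Using $e_L(w_0)$ on the second cone embeds $E(L)$ in $M$. The image is a fibre of the restriction to the second cone. This restriction is a fibration over a contractible space, so $E(L)\to M$ is a weak equivalence.

The space $M$ is connected because $q<m$. For $i\le m$ we have $i+q\le2m-2$, so Freudenthal's theorem also gives
$$[S^i,M]=[S^i\wedge Y,S]\cong\{S^i\wedge Y,S\}.\tag{3}$$

Deform the composite $U\to E(L)\to M$ so that it sends $w_0$ to the constant map, and let $\mu:U\wedge Y\to S$ be its adjoint. We compute $\mu$ in homology over an arbitrary field, using the undeformed map on $U\times Y$. Let $\alpha$ and $\beta$ be reduced cycles in $U$ and $L$ in general position, of dimensions adding up to $m-1$, with $\alpha$ avoiding $-w_0$. Let $\Sigma\beta$ be the suspended cycle in $Y$. The degree on $\alpha\times\Sigma\beta$ is found by counting the preimages of $w_0$. The second cone contributes none. On the first cone, $e_L(w)(tz)=w_0$ for some $t$ exactly when $z$ lies on the shortest arc from $w$ to $w_0$, and then $t$ is unique. Up to sign, the degree is therefore the intersection number of $\beta$ with the spherical cone on $\alpha$ with apex $w_0$. This is the linking number of $\alpha$ and $\beta$.

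By Alexander duality, $\mu$ thus induces perfect pairings between $\tilde H_i(U)$ and $\tilde H_{m-i}(Y)$ over every field. Equivalently, the associated slant products are isomorphisms over $\mathbb Z$. For spaces of finite homotopy type, the duality theorem of Spanier (1959) says that such a map induces bijections
$$\{S^i,U\}\to\{S^i\wedge Y,S\}.\tag{4}$$
Under (3), the homomorphism induced by $e_L$ is the composite of (2) and (4). □

**Proof of Theorem 3.2:** The first statement is Theorem 3.1 with $\pi(v,w)=\{y\mid w^\top y\le0\}$. Indeed, for $(v,w)\in Z$ this half-space contains some $\pi_j(v)$, and it meets the ray through $w$ only in $0$.

For the second statement, assume that $\rho$ is not essential. We construct an escape in three steps.

*Step 1: extending the contraction.* Since $S$ is an absolute neighbourhood retract, there are an open set $O\supset Z$ in $S\times S$, a point $s_0\in S$, and a map $H:O\times[0,1]\to S$ with $H(v,w,0)=s_0$ and $H(v,w,1)=w$.

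*Step 2: thickening $Z$.* We find a triangulation of $S$ and a thin set $L_\sigma$ for each simplex $\sigma$ such that
$$Z_v\subset L_\sigma\ \ (v\in\sigma),\qquad\sigma\times L_\sigma\subset O,\qquad L_\sigma\subset L_\tau\ \text{ if $\tau$ is a face of $\sigma$}.\tag{5}$$

The compact set $Z_v$ lies in a finite union of linear subspaces of dimension at most $q$. This union meets $S$ in a polyhedron of dimension at most $q-1$. Subdivide the polyhedron finely, keep the simplices that meet $Z_v$, and take a small regular neighbourhood. This shows that $Z_v$ has arbitrarily small thin neighbourhoods.

For $i=0,\dots,m$ in turn we choose a finite family $\mathcal W_i$ of pairs $(W,L)$. The sets $L$ are thin, the sets $W$ are closed with interiors covering $S$, and

- $W\times L\subset O$, and $Z_v\subset\operatorname{int}L$ for all $v\in W$;
- $L\subset L'$ whenever $(W',L')$ belongs to an earlier family and $W\cap W'\ne\emptyset$.

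To do so, fix $v\in S$. Take a thin neighbourhood $L$ of $Z_v$ with $\{v\}\times L\subset O$ that lies in every earlier $L'$ for which $v\in W'$. Then take a closed neighbourhood $W$ of $v$ so small that the first property holds and that $W$ misses every earlier $W'$ not containing $v$. This is possible because $Z$ and $L$ are compact. A finite subcover gives $\mathcal W_i$.

Triangulate $S$ so finely that each simplex lies in some set $W$ of each family. For a simplex $\sigma$ of dimension $i$, choose $(W,L)\in\mathcal W_i$ with $\sigma\subset W$ and put $L_\sigma=L$. Then (5) holds.

*Step 3: constructing the escape.* Define $h_\sigma:\sigma\to E(L_\sigma)$ by $h_\sigma(v)(tz)=H(v,z,t)$, with value $s_0$ at the apex. By induction on $\dim\sigma$ we construct a map $p_\sigma:\sigma\to S\setminus L_\sigma$ and a homotopy from $h_\sigma$ to $e_{L_\sigma}\circ p_\sigma$. On each face $\tau$ these are to agree with the data for $\tau$, after restriction from $CL_\tau$ to $CL_\sigma$.

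By (5), the data for the proper faces of $\sigma$ fit together to such a map and homotopy on $\partial\sigma$. The homotopy extension and lifting property (May, 1999, Chapter 10) states that a lift up to homotopy through an $m$-equivalence extends, together with its homotopy, from the boundary of a cell of dimension at most $m$ to the whole cell. By Lemma 3.3 it applies here, which completes the induction.

The maps $p_\sigma$ form a map $p:S\to S$, and its graph misses $Z$ by (5). Evaluating the homotopies at the apex gives a homotopy from the constant $s_0$ to $-p$. So $p$ is an escape, and $\Pi$ is not valid by Theorem 2.4. □

Call $\Pi$ *semialgebraic* if the graph of each $\pi_j$ is given by a Boolean combination of polynomial inequalities with rational coefficients. In rank one the criterion then asks for weights on the simplices of $Z$ that are balanced modulo an integer.

**Corollary 3.4** *Let $n\ge4$. A semialgebraic boundary condition of rank one is valid if and only if, for some integer $t\ge2$, its polar set carries an $m$-cycle modulo $t$ on which $\rho$ has non-zero degree modulo $t$.*

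**Proof:** The sets $Z_v$ are finite, so $Z$ is triangulable and $\dim Z\le m$. By Hopf's classification theorem, $\rho$ is essential exactly when it pulls the generator of $H^m(S;\mathbb Z)$ back to a non-zero class. An element of the finitely generated group $H^m(Z;\mathbb Z)$ is non-zero exactly when some homomorphism to some $\mathbb Z/t$ does not annihilate it. Since $\dim Z\le m$, these homomorphisms are the $m$-cycles modulo $t$. □

In higher rank such degrees do not detect every valid condition.

**Example 3.5** Let $n\ge6$, and let $h:S^{n-1}\to S^{n-2}$ be the iterated suspension of the Hopf map, which is essential. Choose $a$ in the original two-sphere, so that $h^{-1}(a)$ is a circle. In $\mathbb R^{n-1}\times\mathbb R$ put
$$\pi_1(v)=\{(y,0)\mid h(v)^\top y\le0\},\qquad\pi_2(v)=\{(y,0)\mid a^\top y\le0\}.$$
This condition has rank two. The normalized first component of an escape would differ everywhere from both $h$ and $a$, which would make $-h$ homotopic to a constant. So the condition is valid, and $\rho$ is essential by Theorem 3.2. However, $\rho$ factors through the suspension of the union $Z'$ of the graphs of $h$ and $a$. These graphs are $m$-spheres meeting in a circle, so $H^{m-1}(Z';\mathbb Z)=0$ by the Mayer–Vietoris sequence. Hence $\rho$ is zero on $H^m(S;\mathbb Z)$.

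The next example shows that the converse in Theorem 3.2 fails in the plane.

**Example 3.6** Let $n=2$. For $0\le t\le2\pi$, require $\phi(x)$ to meet the half-plane polar to $e^{3it/2}$ when $e^{it}$ is normal at $x$. Splitting the interval in two halves turns this into a boundary condition of rank one. Its polar set is an arc, so $\rho$ is not essential. An escape would have the form $p(e^{it})=e^{i\theta(t)}$ with $\theta(0)=\theta(2\pi)$. But then $\theta(t)-3t/2$ changes by $3\pi$ and passes through a multiple of $2\pi$. There is no escape, and the condition is valid.

## 4 The Undecidability Results

For $3\le n\le2q+1$ the polar map cannot be replaced by any other computable invariant.

**Theorem 4.1** *Fix $n\ge2$ and $q\ge1$. Validity of semialgebraic boundary conditions of rank at most $q$ in $\mathbb R^n$ is decidable if and only if $n=2$ or $n\ge2q+2$.*

*For $3\le n\le2q+1$ it is undecidable even when the $\pi_j(v)$ are polyhedral cones whose defining inequalities depend continuously on $v$. Seven half-spaces suffice for $n=3$, seven cones for $n=4$, and three cones for $n\ge5$.*

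We use the standard algorithms for quantifier elimination, triangulation and cylindrical decomposition of semialgebraic sets; see Basu, Pollack and Roy (2006).

An *avoidance problem of order $r$* consists of a cube $Q\subset\mathbb R^{2r}$ and finitely many semialgebraic maps $g_j$ from $Q$ to the sphere $\mathbb R^{r+1}\cup\{\infty\}$. A *solution* is a map $f:Q\to\mathbb R^{r+1}$ with $f(z)\ne g_j(z)$ for all $z$ and $j$.

**Proposition 4.2** *For every $r\ge1$ there is a computable sequence of avoidance problems of order $r$ whose solvability is undecidable. They have six maps if $r=1$ and two maps if $r\ge2$. For each problem one can also compute a compact semialgebraic set $K\subset Q\times\mathbb R^{r+1}$ that misses the graphs of the $g_j$ and contains the graph of a solution if there is one.*

The set $K$ is needed only in Section 5. We first derive the theorem.

**Proof of Theorem 4.1:** For $n\ge3$ it is decidable whether $\rho$ is essential. One triangulates $Z$, computes a simplicial approximation of $\rho$, and applies the algorithm of Filakovský and Vokřínek (2020). That algorithm decides whether two simplicial maps between finite complexes are homotopic when the target is simply connected. Together with Theorem 3.2 this settles the case $n\ge2q+2$.

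Let $n=2$ and $U=(S\times S)\setminus Z$. Cut the first circle at finitely many points so that $U$ is a trivial bundle over each remaining open arc. Since $U$ is open, each component of the fibre over a cut point continues into exactly one component over the arc on either side. A map with graph in $U$ selects one component over each cut point, in such a way that consecutive choices continue into the same component. Conversely, each of the finitely many selections with this property comes from a semialgebraic map, obtained by joining chosen points within the trivial bundles.

If some $Z_v$ is empty, then so are the nearby ones, and the degree of such a map can be changed at will. Otherwise all components of all fibres are intervals. The degree then depends only on the selection and can be computed from one representative. In both cases we can decide whether an escape exists.

Finally let $3\le n\le2q+1$. Put $r=\lfloor(n-1)/2\rfloor$ and $q_0=n-r-1$, so that $q_0\le q$. Write $\mathbb R^n=\mathbb R^{q_0-1}\times\mathbb R^{r+2}$. Take a problem from Proposition 4.2, rescale $Q$ to lie in the unit ball, and add the map $g_0=\infty$. Let $\kappa:S\to Q$ be the projection on the first $2r$ coordinates followed by the nearest point map. It has a continuous right inverse. Let $\Phi:\mathbb R^{r+1}\cup\{\infty\}\to S^{r+1}$ be inverse stereographic projection, and put
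$$\pi_j(v)=\{(0,y)\mid\Phi(g_j(\kappa(v)))^\top y\le0\}.\tag{6}$$
The polar cone is the product of $\mathbb R^{q_0-1}$ with the ray through $\Phi(g_j(\kappa(v)))$, so the rank is $q_0$.

The graph of a map $p=(p',p'')$ misses $Z$ exactly when $p''$ never vanishes and $\Phi^{-1}\circ\widehat{p''}$ differs everywhere from each $g_j\circ\kappa$. Composing with the right inverse of $\kappa$ therefore turns an escape into a solution. Conversely, a solution $f$ gives the escape $(0,\Phi\circ f\circ\kappa)$. So (6) is valid exactly when the avoidance problem has no solution. □

The proof of Proposition 4.2 needs a way to prescribe boundary values up to homotopy. Write the points of a cube $H$ as $t\theta$, with $\theta\in\partial H$, $0\le t\le1$, and the origin at the centre of $H$.

**Lemma 4.3** *Let the maps $g_j$ be given and finite on $\partial H$, and let $\omega$ be a solution on $\partial H$. Extend them to $H$ by*
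$$g_j(t\theta)=t\omega(\theta)+\frac{g_j(\theta)-\omega(\theta)}t,\qquad g_j(0)=\infty.$$
*Then $t\theta\mapsto t\omega(\theta)$ is a solution on $H$. The restriction to $\partial H$ of any solution on $H$ is homotopic to $\omega$ through solutions on $\partial H$.*

**Proof:** Continuity and the first claim follow from $g_j(\theta)\ne\omega(\theta)$. For a solution $f$, use the homotopy $\omega(\theta)+t(f(t\theta)-t\omega(\theta))$. □

We call this *filling $H$ with $\omega$*, and call $t\omega(\theta)$ the *standard solution* on $H$.

**Proof of Proposition 4.2 for $r\ge2$:**

*The equations.* It is undecidable whether a system with integer coefficients
$$\sum_{a,b}c^i_{ab}x_ay_b=d_i\qquad(i=1,\dots,l)\tag{7}$$
has an integer solution. Indeed, by Matiyasevich (1970) and the introduction of auxiliary variables, this is so for systems of degree two in unknowns $t_a$. Replace $t_at_b$ by $x_ay_b$ and each linear term $t_a$ by $x_ay_0$. Add the equations $x_0y_0=1$ and $x_ay_0=x_0y_a$. They force $y_0=\pm1$ and $x_a=y_a$, so solvability is preserved. By appending the negative of the sum of all equations we may also assume that $\sum_ic^i_{ab}=0$ for all $a,b$.

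*The construction.* In the plane choose pairwise disjoint polygonal discs $P_a$ and pairwise disjoint polygonal discs $P'_b$. Arrange that $\partial P_a$ and $\partial P'_b$ cross transversally at least $2\sum_i|c^i_{ab}|$ times; horizontal strips and combs will do. In $\mathbb R^{2r}=\mathbb R^{r-1}\times\mathbb R^2\times\mathbb R^{r-1}$ consider the $r$-spheres
$$M_a=\partial([-1,1]^{r-1}\times P_a)\times\{0\},\qquad M'_b=\{0\}\times\partial(P'_b\times[-1,1]^{r-1}).$$
They have product neighbourhoods, in which we fix normal coordinates. The spheres $M_a$ and $M'_b$ meet transversally, exactly in the crossings of $\partial P_a$ and $\partial P'_b$. The sign of a crossing is the local degree of the pair of normal coordinates. For each $a,b$ the signs add up to zero, because the spheres are cycles in $\mathbb R^{2r}$. We can therefore assign each crossing to one equation so that the signs assigned to equation $i$ add up to $c^i_{ab}$.

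Let $\mathbf 1$ be the vector of ones. Let $\Gamma_i$ consist of the point $(\mathbf 1,0,i\mathbf 1)$ and the segments joining it to the crossings assigned to $i$. These trees are disjoint and meet the spheres only in the crossings. Put
$$\Gamma=\bigcup_i\Gamma_i,\qquad A_1=\Gamma\cup\bigcup_aM_a,\qquad A_2=\Gamma\cup\bigcup_bM'_b,$$
so that $A_1\cap A_2=\Gamma$.

Take a cube $Q$ containing these sets in its interior, triangulate it with $A_1,A_2$ as subcomplexes, and subdivide barycentrically. Let $\chi_j$ be linear on the new simplices, equal to $1$ at the vertices in $A_j$ and to $0$ at the others. The open set $W_j=\{\chi_j>0\}$ deformation retracts onto $A_j$.

The vertices of a new simplex correspond to a chain of faces, and those in $A_j$ form an initial part of the chain. Hence $\min(\chi_1,\chi_2)$ is the analogous function for $\Gamma$. It follows that $W_1\cap W_2$ has one component $V_i$ for each tree. Moreover, $D_i=V_i\cap\{\chi_1,\chi_2\ge1/2\}$ is a regular neighbourhood of $\Gamma_i$, and hence a ball. Choose a small cube $H_i$ in the interior of $D_i$, and put $\delta_j=\min(1,2\chi_j)$.

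Fix a unit coordinate vector $s\in\mathbb R^{r+1}$. Let $\Sigma_1$ and $\Sigma_2$ be the oriented unit spheres with centres $s$ and $-s$, which touch at $0$. Addition of the two components identifies the wedge $\Sigma=(\Sigma_1\times0)\cup(0\times\Sigma_2)$ with $\Sigma_1\cup\Sigma_2$. Since $r\ge2$, the relative Hurewicz theorem shows that maps from a $2r$-ball and its boundary to $(\Sigma_1\times\Sigma_2,\Sigma)$ are classified by their degree.

View $H_i$ as a product of two $r$-cubes. Map them semialgebraically to $\Sigma_1$ and $\Sigma_2$ with degrees $d_i$ and $1$, sending their boundaries to $0$. The product map has degree $d_i$. Let $\omega_i:\partial H_i\to\Sigma$ be its restriction. Outside the interiors of the $H_i$ put
$$g_1=s/\delta_1,\qquad g_2=-s/\delta_2,$$
with value $\infty$ where the denominator vanishes, and fill each $H_i$ with $\omega_i$.

Over $H_i$, let $K$ be the graph of the standard solution. Outside the interiors of the $H_i$, let it also contain all $(z,y)$ such that $y=0$, or $y\in\Sigma_j$ and $\delta_j(z)=1$ for some $j$. This compact set misses both graphs.

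*An integer solution gives a solution in $K$.* Take thin disjoint product neighbourhoods of the $M_a$ inside $\{\chi_1>1/2\}$. Define $f_1:Q\to\Sigma_1$ to be $0$ outside them, and a map of degree $x_a$ of the normal coordinate on the neighbourhood of $M_a$. Define $f_2:Q\to\Sigma_2$ in the same way from $M'_b$, $\chi_2$ and $y_b$.

Outside the interiors of the $D_i$ at most one of $f_1,f_2$ is non-zero, and there we put $f=f_1+f_2$. On $D_i$ the map $(f_1,f_2)$ has degree $\sum c^i_{ab}x_ay_b=d_i$. Therefore $f$ on $\partial D_i$ is homotopic to $\omega_i$ in $\Sigma$. Use this homotopy on the annulus between $\partial D_i$ and $\partial H_i$, and the standard solution on $H_i$. The graph of the resulting map lies in $K$.

*A solution gives an integer solution.* Let $f$ be a solution. By Lemma 4.3 we may change it in an outer collar of each $H_i$ so that $f=\omega_i$ on $\partial H_i$. Outside the interiors of the $H_i$ define maps into $\Sigma_1$ and $\Sigma_2$ by
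$$u_1=s+\frac{\delta_1f-s}{\|\delta_1f-s\|},\qquad u_2=-s+\frac{\delta_2f+s}{\|\delta_2f+s\|}.$$
Then $u_j=0$ outside $W_j$. The equation $u_1=2s$ forces $s^\top f>0$, while $u_2=-2s$ forces $s^\top f<0$. So $u=(u_1,u_2)$ omits the point $(2s,-2s)$.

On $\partial H_i$, where $f\in\Sigma_1$ we have $u_1=f$ and $u_2\ne-2s$, and symmetrically where $f\in\Sigma_2$. Moving the other component to $0$ along a shortest arc deforms $u$ into $\omega_i$ without meeting $(2s,-2s)$. We can thus extend $u$ over $H_i$ so that its degree on $V_i$ is $d_i$.

The map $u_j$ now pulls the generator of $H^r(\Sigma_j,0)$ back to a class
$$\xi_j\in H^r(Q,Q\setminus W_j)\cong H_r(W_j)\cong H_r(A_j).$$
As $r\ge2$, the trees do not contribute to $H_r$. Hence $\xi_1$ is a combination of the Thom classes of the $M_a$ with integer coefficients $x_a$, and $\xi_2$ is a combination of those of the $M'_b$ with integer coefficients $y_b$. The cup product of $\xi_1$ and $\xi_2$ lies in
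$$H^{2r}(Q,Q\setminus(W_1\cap W_2))=\bigoplus_i\mathbb Z.$$
Its $i$-th component is the degree $d_i$ of $u$ on $V_i$. Counting crossings shows that it is also $\sum c^i_{ab}x_ay_b$. So (7) holds. □

For $r=1$ the relevant homotopy groups are not abelian, and a different argument is needed. We recall some facts on braids from Birman (1974).

Let $\mathcal C_k$ be the space of $k$-tuples of distinct points of $\mathbb C$. Its fundamental group is the pure braid group $PB_k$. Use the base points $a=(1,\dots,6)\in\mathcal C_6$ and $(a,0)\in\mathcal C_7$. Forgetting the last point is a fibre bundle and gives an exact sequence
$$1\to F\to PB_7\to PB_6\to1,$$
where $F$ is the fundamental group of $\mathbb C\setminus\{1,\dots,6\}$. For the standard loops $x_1,\dots,x_6$ we have the free product decomposition
$$F=\langle x_1,x_2,x_3\rangle*\langle x_4,x_5,x_6\rangle.$$

Braiding the points $1,2,3$ and the points $4,5,6$ in two disjoint discs that avoid $0$ gives a subgroup $G=PB_3\times PB_3$ of $PB_7$. It acts on $F$ by conjugation, written $\beta(w)=\beta w\beta^{-1}$. This is Artin's action. Each copy of $PB_3$ acts faithfully on its own free factor and trivially on the other, and each $x_i$ is sent to a conjugate of itself.

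Mihailova (1958) proved that the direct product of two free groups of rank two has a finitely generated subgroup with undecidable membership problem. Since $PB_3$ contains a free group of rank two, $G$ has such a subgroup $\Lambda$. Fix generators $h_1,\dots,h_l$ of $\Lambda$, adding one if necessary so that $h_1\cdots h_l=1$. Put
$$u=x_1x_4x_2x_5x_3x_6,\qquad\nu=36l+91,$$
and for $\gamma\in PB_7$ let $[\gamma]=\{w\gamma w^{-1}\mid w\in F\}$.

**Lemma 4.4** *An element $\beta\in G$ belongs to $\Lambda$ if and only if*
$$1\in[u^\nu]\,[\beta(u)^{-\nu}]\,[h_1]\cdots[h_l].\tag{8}$$

**Proof:** Let $w\in F$ and $h\in G$. Apply the identities
$$w'h'=(w'h'w'^{-1})w',\qquad h'w'=w'(w'^{-1}h'w')=(h'w'h'^{-1})h'$$
to $w'\in[w]$ and $h'\in[h]$. Since conjugation by $h'$ maps $[w]$ onto $[h(w)]$, they give $[w][h]=[h][w]=[h(w)][h]$. Consequently the set $[w][h_1]\cdots[h_l]$ depends only on the $\Lambda$-orbit of $w$. Relation (8) holds for $\beta=1$, and hence for every $\beta\in\Lambda$.

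For the converse, write each $w\in F$ in its normal form, as a product of non-trivial *syllables* taken alternately from the two free factors. Let $\psi(w)$ be the number of blocks of six consecutive syllables that lie in the orbit $\Lambda(u)$, minus the number of such blocks whose inverse lies in it. Then $\psi(w^{-1})=-\psi(w)$. Also $\psi$ is $\Lambda$-invariant, since $G$ acts syllable by syllable.

Any $w,w'\in F$ and their product have normal forms $w=bsc$, $w'=c^{-1}s'b'$ and $ww'=bs''b'$, where each of $s,s',s''$ is one syllable or is empty. In each of these three words, at most six blocks fail to lie within one of the two outer parts. Therefore
$$|\psi(ww')-\psi(w)-\psi(w')|\le18.\tag{9}$$

In the abelianization of $F$, the syllables of every element of $G(u)$ have the classes of $x_1,x_4,x_2,x_5,x_3,x_6$, in this order. So the only blocks of $\beta(u)^\nu$ that can be counted are its $\nu$ copies of $\beta(u)$, and they can only be counted positively. By uniqueness of normal forms, $\beta(u)$ determines each $\beta(x_i)$, and hence determines $\beta$. Thus $\psi(u^\nu)=\nu$, while $\psi(\beta(u)^\nu)=0$ if $\beta\notin\Lambda$.

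Suppose that (8) holds and $\beta\notin\Lambda$. With $k_i=h_1\cdots h_i$ and $k_0=k_l=1$, we have
$$\prod_{i=1}^lw_ih_iw_i^{-1}=\prod_{i=1}^lk_{i-1}(w_i)\,k_i(w_i)^{-1}.$$
So (8) expresses $1$ as a product of $2l+6$ elements of $F$. Apart from $u^\nu$ and $\beta(u)^{-\nu}$, their values under $\psi$ cancel in pairs. By (9), $\nu\le18(2l+5)=\nu-1$, a contradiction. □

**Proof of Proposition 4.2 for $r=1$:**

*The construction.* Given $\beta\in G$, let $\gamma_1,\dots,\gamma_{l+2}$ be the elements $u^\nu,\beta(u)^{-\nu},h_1,\dots,h_l$. Put $Q=[-2,2]^2$ and $Q_0=[-1,1]^2$. Choose disjoint squares $H_1,\dots,H_{l+2}$ in the interior of $Q_0$, and let $\Omega$ be $Q_0$ with their interiors removed. Join a corner of $Q_0$ to the squares by polygonal arcs that meet only in that corner. Order them so that the resulting loops around the squares have product $\partial Q_0$.

Choose rational piecewise linear loops $(g,\omega_i):\partial H_i\to\mathcal C_7$, based at the ends of the arcs, that represent $\gamma_i$. Put $g=a$ on the arcs and on $\partial Q_0$. The images of the $\gamma_i$ in $PB_6$ have product $1$, so $g$ extends to a map $(g_1,\dots,g_6):\Omega\to\mathcal C_6$. A rational piecewise linear extension exists and can be found by enumeration. Fill each $H_i$ with $\omega_i$. On $Q\setminus Q_0$ put $g_j=j/\delta$, where $\delta(z)=2-\|z\|_\infty$. By Lemma 4.4 it remains to show that this problem is solvable exactly when (8) holds, and to construct $K$.

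*A solution gives (8).* Let $f$ be a solution. Use $(g,f)$ on $\Omega$ and $(a,\delta f)$ on $Q\setminus Q_0$. This defines a map into $\mathcal C_7$ that equals the base point on $\partial Q$. Prolong the arcs to a corner of $Q$. The images of the loops around the squares then have product $1$. The image of the $i$-th loop lies in $[\gamma_i]$, because both the arc and the homotopy of Lemma 4.3 move the base point only within the fibre over $a$. Hence (8) holds.

*Relation (8) gives a solution.* Let $\prod w_i\gamma_iw_i^{-1}=1$ with $w_i\in F$. Put $f=0$ outside the interior of $Q_0$, use the standard solution on each $H_i$, and let $f$ run through a loop representing $w_i$ along the $i$-th arc. Cutting $\Omega$ along the arcs leaves a disc, over which the pull-back of the bundle $\mathcal C_7\to\mathcal C_6$ is trivial. The section on its boundary represents an element of $F$ that is trivial in $PB_7$, and hence in $F$. So it extends over the disc.

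*The set $K$.* Compute a rational $\eta>0$ such that the $g_j$ are more than $2\eta$ apart on $\Omega$, and more than $\eta$ away from $\omega_i$ on $\partial H_i$. Compute a rational $R$ exceeding all $|g_j|+\eta$ on $\Omega$ and all $|\omega_i|$. Over $\Omega$ let $K$ be given by $|y|\le R$ and $|y-g_j(z)|\ge\eta$ for all $j$. Elsewhere let it be the graph of $0$ or of the standard solutions. Radial retractions move the solution just constructed into $K$ without changing it on $\partial\Omega$. □

**Corollary 4.5** *If $2\le n\le2q+1$, some valid semialgebraic condition of rank at most $q$ has a polar map that is not essential. If $3\le n\le2q+1$, the valid semialgebraic conditions of rank at most $q$ are not recursively enumerable.*

**Proof:** For $n=2$ see Example 3.6. For $n\ge3$ the first claim holds because essentiality implies validity and is decidable, while validity is undecidable.

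By Theorem 2.4 and polynomial approximation, a condition is invalid exactly when some polynomial map $f$ with rational coefficients has no zero on $B^n$ and satisfies $(v,\hat f(v))\notin Z$ for all $v\in S$. Each candidate can be tested by quantifier elimination. If the valid conditions could be enumerated as well, validity would be decidable. □

## 5 Polytopes and Intersection Theorems

Let $D^1,\dots,D^t$ be closed sets covering $X$, let $c^1,\dots,c^t\in\mathbb R^n$, and put $C(x)=\operatorname{conv}\{c^j\mid x\in D^j\}$. The pair $(X,C)$ is admissible. As in Herings et al. (2002), its zero points are called *intersection points*. They are the points that lie in a balanced family of the sets $D^j$. The classification of Section 3 carries over to coverings.

**Theorem 5.1** *A boundary condition $\Pi$ is valid if and only if an intersection point exists for every $X$, finite closed covering and choice of vectors such that $(X,C)$ satisfies $\Pi$. If $\Pi$ has rank at most $q$ and $n\ge2q+2$, this holds exactly when its polar map is essential.*

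**Proof:** A valid condition gives an intersection point by definition. If $\Pi$ is not valid, take $p$, $\varepsilon$ and $\phi$ as in (1). Cover the ball of radius $1/\varepsilon$ by finitely many cubes of diameter at most $\varepsilon/2$, and let the $c^j$ be their vertices. Put $D^j=\{x\in B^n\mid p(x)^\top c^j\ge\varepsilon/2\}$. Then $\phi(x)\subset C(x)$ and $0\notin C(x)$ for every $x$. So these sets cover $B^n$, the pair $(B^n,C)$ satisfies $\Pi$, and there is no intersection point. The last claim follows from Theorem 3.2. □

The lemmas of Knaster, Kuratowski and Mazurkiewicz (1929) and Shapley (1973) have more rigid hypotheses. The domain and the vectors are fixed, and each face must be covered by prescribed sets. Van der Laan, Talman and Yang (1999) give a general sufficient condition on polytopes. Our last theorem shows that no decidable condition can be both sufficient and necessary for rules of this kind.

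A *facet rule* consists of a rational $n$-dimensional polytope $P\subset\mathbb R^n$, rational vectors $c^1,\dots,c^t\in\mathbb R^n$, and a finite list of pairs $(T,I)$. Here $T$ is a facet of $P$ and $I\subset\{1,\dots,t\}$. A facet may occur in several pairs.

**Theorem 5.2** *Fix $n\ge3$. For each of the following statements it is undecidable whether it holds for a given facet rule.*

*(a) If $(P,\phi)$ is admissible, and $\phi(x)$ meets the cone generated by $\{c^j\mid j\in I\}$ for every listed pair $(T,I)$ and every $x\in T$, then $\phi$ has a zero point.*

*(b) If the closed sets $D^1,\dots,D^t$ cover $P$, and $T\subset\bigcup_{j\in I}D^j$ for every listed pair $(T,I)$, then there is an intersection point.*

**Proof:** Let $\Pi$ be one of the conditions (6), and let $K$ be the set from Proposition 4.2. The compact semialgebraic set
$$K'=\{(v,(0,\Phi(y)))\mid v\in S,\ (\kappa(v),y)\in K\}$$
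misses $Z$, and it contains the graph of an escape if $\Pi$ is not valid.

For a polytope with $0$ in its interior, let $\hat T$ be the radial image in $S$ of a facet $T$. Choose such a rational polytope $P$ for which no product $\hat T\times\hat T'$ meets both $Z$ and $K'$. This holds as soon as all $\hat T$ are small enough, and a suitable $P$ can be found by enumeration.

For each product $\hat T\times\hat T'$ that meets $Z$, compute rational generators of the polar cone $(T')^*$, and list the pair $(T,I)$ with $I$ indexing these generators. Let the $c^j$ be all these generators, together with the unit coordinate vectors and their negatives. For such a pair and any $w\in S$,
$$w\notin\hat T'\iff w^\top c^j>0\text{ for some }j\in I.\tag{10}$$
We show that both (a) and (b) are equivalent to the validity of $\Pi$.

Suppose (a) fails for $\phi$, and take $p:P\to S$ from Lemma 2.3(i). By (10), $p(x)\notin\hat T'$ for every listed pair and every $x\in T$. The corresponding products cover $Z$. Hence $p$, restricted to $\partial P$ and transported radially to $S$, is an escape. So validity implies (a).

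Statement (a) implies (b), by taking $\phi=C$.

Finally, suppose that $\Pi$ is not valid. Take an escape with graph in $K'$, transport it to $\partial P$, and extend it to a map $p:P\to S$. By (10) and compactness, for small $\varepsilon>0$ the sets $D^j=\{x\in P\mid p(x)^\top c^j\ge\varepsilon\}$ satisfy all the listed inclusions. They cover $P$ because of the coordinate vectors, and they have no intersection point. So (b) fails. □
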